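# Large Deviations for Particle Filters with Arbitrary Likelihoods and Signal Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A particle filter approximates the conditional laws of a hidden Markov signal by $N$ particles which are repeatedly resampled and moved. We study its large deviations as $N\to\infty$, for multinomial resampling and a fixed time horizon. For arbitrary signal kernels and arbitrary finite, non negative Borel likelihoods, the empirical measure on path space satisfies a weak large deviation principle. The rate function is the lower semicontinuous envelope of the relative entropy functional of Del Moral and Guionnet. The full principle holds with a good rate function exactly when the level sets of that functional are tight. When the exact filter is well defined, the filter estimates of all bounded functions converge exponentially fast if and only if an associated Poisson branching process has an exponential moment. If the likelihoods are positive and all these moments are finite, the rate function is the entropy itself. Examples show that in general it is not.

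**Keywords:** Large deviations, Particle filters, Feynman–Kac models, Relative entropy, Branching processes.

**A.M.S. codes:** 60F10, 60G35, 60K35, 65C35.

## 1 Introduction

### 1.1 Background and motivations

The law $\eta_k$ of a Markov signal at time $k$, given the earlier observations, solves a recursion $\eta_k=\phi_k(\eta_{k-1})$. The map $\phi_k$ reweights a measure by a likelihood and then applies the transition kernel of the signal. A particle filter follows the same recursion, but replaces the current law by an $N$-sample at each step.

Del Moral and Guionnet [8] proved a large deviation principle (LDP) for the empirical measure of the particle paths, with a relative entropy as rate function. They require the measures $\phi_k(\nu)$ to be equivalent to a reference law, with log-densities subject to continuity and exponential integrability conditions. In filtering, they verify this for a class of mutually equivalent Feller kernels, with continuous likelihoods bounded away from $0$ and $\infty$. For the time marginals they need continuity of $\phi_k$ and a tightness condition.

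Del Moral and Zajic [9] extended the change of measure method. Dawson and Del Moral [6] obtained LDPs in the $\tau$-topology; see also [7, Chapter 10]. Fischer [13] removed absolute continuity for systems which depend continuously on their driving noise. Douc, Guillin and Najim [12] proved exponential estimates and moderate deviations for bounded positive weights. To our knowledge, the existing LDPs for these systems all rely on some continuity of the interaction, and have the entropy, or a contraction of it, as rate function.

Continuity can fail even in the $\tau$-topology when the likelihood vanishes or is unbounded. The first case occurs with bounded observation noise, the second with many importance weights. A set of $o(N)$ particles can then carry a positive share of the total weight. These particles disappear from the limit of the empirical measure, but they determine the next generation. We prove that an LDP nevertheless holds, in weak form, with no condition on the model. We then determine when it is a full LDP with a good rate function, and when the filter converges exponentially fast.

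There are precedents for independent samples. Convexity gives weak LDPs without moment assumptions in Bahadur and Zabell [1], and large deviations of self-normalized sums were treated by Shao [18] and Dembo and Shao [10]. The role of exponential moments for unbounded test functions or weights is studied by Schied [17], Léonard and Najim [15], and Hult and Nyquist [14]. Here each generation is drawn from a random law whose tails depend on the exceptional particles of earlier generations, and the entropy functional need not be convex.

### 1.2 The model and the main results

Let $E$ be a Polish space and fix a horizon $n\ge1$. The set $\mathbf M_1(E)$ of probability measures carries the weak topology unless we specify the $\tau$-topology, which is generated by the bounded Borel functions. For $x\in E^N$ put $m(x)=\frac1N\sum_i\delta_{x^i}$.

The generation $\xi_0\in E^N$ has law $\eta_0^{\otimes N}$. Given the past, $\xi_k$ has law $\phi_k(m(\xi_{k-1}))^{\otimes N}$. We study
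$$L^N=\frac1N\sum_{i=1}^N\delta_{(\xi_0^i,\dots,\xi_n^i)},\qquad \eta^N=(\eta_0^N,\dots,\eta_n^N),\qquad \eta^N_k=m(\xi_k).$$
Elements of $\mathcal M=\mathbf M_1(E)^{n+1}$ are called *flows*. The filtering, or Feynman–Kac, model is the following.

**(FK)** There are Borel functions $G_0,\dots,G_{n-1}:E\to[0,\infty)$ and Markov kernels $K_k,R_k$ such that, with $\psi_k(\nu)=G_k\nu/\nu(G_k)$,
$$\phi_k(\nu)=\begin{cases}\psi_{k-1}(\nu)K_k&\text{if }0<\nu(G_{k-1})<\infty,\\ \nu R_k&\text{if }\nu(G_{k-1})=0.\end{cases}$$

The kernel $R_k$ says what the algorithm does when all weights vanish: it may go to a cemetery point, restart, or skip the selection. We leave $\phi_k(\nu)$ undefined if $\nu(G_{k-1})=\infty$, which never happens for an empirical measure.

Write $H$ for relative entropy and $\mu_k$ for the marginals of $\mu\in\mathbf M_1(E^{n+1})$. Set
$$I(\mu)=H\big(\mu\,\big|\,\eta_0\otimes\phi_1(\mu_0)\otimes\dots\otimes\phi_n(\mu_{n-1})\big),$$
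$$J(\nu)=H(\nu_0|\eta_0)+\sum_{k=1}^nH(\nu_k|\phi_k(\nu_{k-1})),$$
with the value $+\infty$ if a term is undefined. The function $I$ is the rate function of [8]. For any function $\Gamma$, let $\overline\Gamma(x)=\sup_{U}\inf_U\Gamma$, where $U$ runs over the neighbourhoods of $x$. This is the lower semicontinuous envelope of $\Gamma$.

All LDPs have speed $N$. A *weak* LDP has the lower bound for open sets and the upper bound for compact sets. A rate function is *good* if its level sets are compact. In the $\tau$-topology the bounds concern, as usual, weakly Borel sets, with interiors and closures taken for $\tau$.

**Theorem 1.1** *Assume (FK) and nothing else.*

1. *$L^N$ satisfies the weak LDP with rate function $\overline I$.*
2. *$L^N$ satisfies an LDP with a good rate function if and only if every set $\{I\le h\}$, $h<\infty$, is tight. The rate function is then $\overline I$.*
3. *In both the weak and the $\tau$-topology, $\eta^N$ satisfies the weak LDP whose rate function is the envelope $\overline J$ for that topology. It satisfies an LDP with a good rate function if and only if the level sets of $J$ are relatively compact for that topology.*

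Thus the full LDP always holds when $E$ is compact. Since no continuity is needed, it also always holds after embedding $E$ in a compact metric space and extending the data measurably.

The main theorem of [8] also asserts that the rate function has a unique zero and that $L^N$ converges to it. To discuss this we need the exact filter to exist.

**(N)** The recursion $\eta_k=\phi_k(\eta_{k-1})$ satisfies $0<\eta_k(G_k)<\infty$ for $k<n$.

Multiplying $G_k$ by a positive constant does not change the system, so under (N) we normalize $\eta_k(G_k)=1$. The filter is $\pi_k=\psi_k(\eta_k)$. Its estimate is $\pi_k^N=\psi_k(\eta_k^N)$, taken to be $\eta_k^N$ if all weights vanish.

Consider the branching process started from one individual with type of law $\eta_0$. An individual of generation $k$ and type $x$ has a Poisson number of children, of mean $G_k(x)$, with independent types of law $K_{k+1}(x,\cdot)$. Let $Z_k$ be the size of generation $k$, and $Z=Z_1+\dots+Z_n$.

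**Theorem 1.2** *Assume (FK) and (N).*

1. *$\mathbb Ee^{tZ}<\infty$ for some $t>0$ if and only if, for all $k<n$, bounded Borel $f$ and $\epsilon>0$,*
$$\limsup_{N\to\infty}\frac1N\log P\big(|\pi_k^N(f)-\pi_k(f)|>\epsilon\big)<0.\tag{1}$$
*In that case $\eta_0\otimes\dots\otimes\eta_n$ is the only zero of $\overline I$, and $P(L^N\notin U)$ decays exponentially for each of its open neighbourhoods $U$.*
2. *Suppose that the $G_k$ are everywhere positive. Then $\mathbb Ee^{tZ}<\infty$ for all $t$ if and only if every $\pi_k^N$, $k<n$, satisfies an LDP with a good rate function in the $\tau$-topology. In that case $L^N$ satisfies the LDP with good rate function $I$, and $\eta^N$ satisfies the LDP with good rate function $J$ in the $\tau$-topology.*

In particular, all the conclusions of the main theorem of [8] hold for bounded positive Borel likelihoods and any signal. Our arguments also give the following complement for general interactions.

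**Proposition 1.3** *Let the $\phi_k:\mathbf M_1(E)\to\mathbf M_1(E)$ be arbitrary weakly continuous maps. Then $L^N$ and $\eta^N$ satisfy the LDP with good rate functions $I$ and $J$.*

This contains Theorems 2.2 and 2.7 of [8], since conditions (A) and (C0) there imply continuity by Scheffé's lemma. We claim little novelty for it, as it is close to the results on mixtures of Chaganty [4] and Biggins [2].

The paper is organized as follows. Section 2 proves Theorem 1.1 and Proposition 1.3. Its main step is Proposition 2.4, where continuity is replaced by the fact that $\phi_k$ sends a mixture of measures to a reweighted mixture of their images. Section 3 proves Theorem 1.2 and computes the envelope for a class of vanishing likelihoods. It ends with examples, including one whose rate function is good and has several zeros.

## 2 LDP for Interacting Particle Systems

We use freely that $H$ is jointly convex, and jointly lower semicontinuous for both topologies. We say that a sequence $X_N$ has *local rate* $\Gamma$ if, for every $x$,
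$$\inf_U\liminf_N\frac1N\log P(X_N\in U)=\inf_U\limsup_N\frac1N\log P(X_N\in U)=-\Gamma(x),$$
where $U$ runs over the measurable open neighbourhoods of $x$. The following facts are standard.

- A local rate $\Gamma$ gives the weak LDP with rate function $\Gamma$. In a regular space, any LDP for $X_N$ must then have rate function $\Gamma$ [11, Theorems 4.1.11 and 4.1.18].
- A weak LDP and exponential tightness give the LDP with a good rate function [11, Lemma 1.2.18].
- A sequence in a Polish space which satisfies an LDP with a good rate function is exponentially tight ([16]; [11, Exercise 4.1.10]).

### 2.1 The Empirical Measures on Path Space

We first reduce the problem to flows. Put $T\mu=(\mu_0,\dots,\mu_n)$ and $\Theta(\mu)=H(\mu|\mu_0\otimes\dots\otimes\mu_n)$. Then $\Theta$ is lower semicontinuous, and the chain rule gives
$$I=\Theta+J\circ T.\tag{2}$$
The term $\Theta$ is the cost of matching labels across generations, as for the symmetrised empirical measures of Trashorras [19].

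**Proposition 2.1** *If $\eta^N$ has local rate $\overline J$ in the weak topology, then $L^N$ has local rate $\Theta+\overline J\circ T$, and this function equals $\overline I$.*

**Proof:** *Tables.* Given a finite Borel partition $\mathcal P$ of $E$, call a probability vector on $\mathcal P^{n+1}$ a *table*. Write $[\mu]$ and $[\nu_k]$ for the vectors of masses of cells. We use the $\ell^1$ norm on these vectors. The function $\Theta$ is continuous on tables, being a linear combination of Shannon entropies.

Permuting the labels separately in each generation changes neither $\eta^N$ nor the law of $(\xi_0,\dots,\xi_n)$. Given $\eta^N$, the $n+1$ words in $\mathcal P^N$ which record the cells of the particles are therefore independent and uniform on their type classes. So if a table $s$ has entries in $\mathbb Z/N$ and marginals $s_k=[\eta^N_k]$, then
$$P\big([L^N]=s\,\big|\,\eta^N\big)=\binom N{Ns}\Big/\prod_{k=0}^n\binom N{Ns_k}=e^{-N\Theta(s)+O(\log N)},\tag{3}$$
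uniformly in $s$.

We need two constructions. First, given a table $t$ and probability vectors $s_0,\dots,s_n$, there is a table $s$ with these marginals such that
$$\|s-t\|\le\sum_k\|s_k-t_k\|.\tag{4}$$
Indeed, one corrects each marginal in turn by moving mass along that coordinate only. If $t$ and the $s_k$ have entries in $\mathbb Z/N$, this can be done in units of $1/N$.

Second, if $s$ has marginals $[\nu_k]$, consider the block approximation (compare [3])
$$b(s,\nu)=\sum s(A_0,\dots,A_n)\,\nu_0(\cdot|A_0)\otimes\dots\otimes\nu_n(\cdot|A_n).$$
It has marginals $\nu_k$ and table $s$, and $\Theta(b(s,\nu))=\Theta(s)$.

*Partitions.* Fix $\mu$. By covering a large compact set with small balls, we find finite partitions $\mathcal P_r$ whose cells have boundaries null for every $\mu_k$. All cells have diameter at most $1/r$, except one of mass at most $1/r$ for every $\mu_k$. They have the following properties.

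(a) The map $\mu'\mapsto[\mu']$ is continuous at $\mu$, and $\nu\mapsto([\nu_k])_k$ is continuous at $T\mu$.

(b) Any neighbourhood of $\mu$ contains $\{\mu':\|[\mu']-[\mu]\|<\delta\}$ for $r$ large and $\delta$ small. Indeed, on this set $|\mu'(f)-\mu(f)|\le\delta+(2n+3)/r$ for every $f$ which is bounded by $1$ and $1$-Lipschitz for the maximum metric.

(c) $\Theta([\mu])\le\Theta(\mu)$, and $\Theta([\mu])\to\Theta(\mu)$ as $r\to\infty$. The inequality holds because taking images decreases relative entropy. The limit follows from lower semicontinuity, since $b([\mu],T\mu)\to\mu$ by (b).

*Upper bound.* Fix $r$, $\epsilon>0$ and an open neighbourhood $V$ of $T\mu$. By (a), $\mu$ has a neighbourhood $U$ on which $T\mu'\in V$ and $\Theta([\mu'])\ge\Theta([\mu])-\epsilon$. There are polynomially many tables with entries in $\mathbb Z/N$, so (3) gives
$$P(L^N\in U)\le e^{-N(\Theta([\mu])-\epsilon)+O(\log N)}P(\eta^N\in V).$$
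Shrink $V$, let $\epsilon\to0$, and use (c).

*Lower bound.* We may assume $\Theta(\mu)<\infty$. Fix an open $U\ni\mu$ and $\epsilon>0$. Choose $r,\delta$ as in (b), with $\delta$ so small that $\Theta(s)\le\Theta(\mu)+\epsilon$ whenever $\|s-[\mu]\|<\delta$. By (a) and (4), there is a neighbourhood $V$ of $T\mu$ such that every $\nu\in V$ admits such a table $s$ with marginals $[\nu_k]$. For large $N$, after first rounding $[\mu]$, we can take $s$ with entries in $\mathbb Z/N$ whenever the $[\nu_k]$ have such entries. By (3),
$$P(L^N\in U)\ge e^{-N(\Theta(\mu)+\epsilon)+O(\log N)}P(\eta^N\in V).$$
This establishes the local rate.

*Identification.* For $\nu\in V$, the measure $b(s,\nu)$ lies in $U$ and satisfies $I(b(s,\nu))\le\Theta(\mu)+\epsilon+J(\nu)$. Hence $\overline I\le\Theta+\overline J\circ T$. The right side is lower semicontinuous and at most $I$, which gives equality. ∎

### 2.2 Lower Bounds for the Particle Density Profiles

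A *box* is a set $C=C_0\times\dots\times C_n\subset\mathcal M$ in which each $C_k$ is defined by finitely many conditions of the form
$$\nu_k(|f|)<\infty\quad\text{and}\quad\nu_k(f)\in O_f .$$
Here $f$ is a real Borel function, possibly unbounded, and $O_f$ is an interval, possibly a point. The box is called *open* if the intervals are open. We write $J(C)=\inf_CJ$.

The next lemma is a locally uniform version of the tilting argument in Sanov's theorem.

**Lemma 2.2** *Let $H(\nu|\lambda)<\infty$, let $\mathcal F$ be a finite set of $\nu$-integrable Borel functions, let $A$ be a Borel set with $\nu(A)=1$, and let $\epsilon>0$. There are a $\tau$-neighbourhood $W$ of $\lambda$ and an integer $N_0$ such that, for $\lambda'\in W$ and $N\ge N_0$,*
$$\lambda'^{\otimes N}\big\{x\in A^N:\ |m(x)(f)-\nu(f)|<\epsilon\ \ \forall f\in\mathcal F\big\}\ge e^{-N(H(\nu|\lambda)+\epsilon)}.$$
*If $A=E$ and $\mathcal F\subset\mathcal C_b(E)$, then $W$ can be taken to be a weak neighbourhood.*

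**Proof:** Let $\rho=d\nu/d\lambda$. Let $r=\rho$ on $A\cap\{\rho\le M,\ \max_{\mathcal F}|f|\le M\}$, and $r=0$ elsewhere. Put $\nu'=r\lambda'/\lambda'(r)$. By dominated convergence, for large $M$ the inequalities
$$\lambda'(r)>\tfrac12,\qquad|\nu'(f)-\nu(f)|<\tfrac\epsilon2\quad(f\in\mathcal F),$$
$$H(\nu'|\lambda')=\frac{\lambda'(r\log r)}{\lambda'(r)}-\log\lambda'(r)<H(\nu|\lambda)+\tfrac\epsilon2$$
hold at $\lambda'=\lambda$. They involve only the bounded functions $r$, $rf$ and $r\log r$, so they define a $\tau$-neighbourhood $W$. For the last assertion, replace $r$ by a continuous function with values in $[0,M]$, close enough to $r$ in $L^1(\lambda)$ to preserve the inequalities.

The variances of the functions $f$ and $\log r$ under $\nu'$ are bounded uniformly on $W$. By Chebyshev's inequality, for $N\ge N_0$ the following holds with $\nu'^{\otimes N}$-probability at least $1/2$: the point $x$ lies in the stated event, and the density of $\nu'^{\otimes N}$ with respect to $\lambda'^{\otimes N}$ is at most $e^{N(H(\nu|\lambda)+3\epsilon/4)}$ at $x$. A change of measure concludes, after increasing $N_0$. ∎

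**Proposition 2.3** *Under (FK), every open box $C$ satisfies*
$$\liminf_N\frac1N\log P(\eta^N\in C)\ge-J(C).$$
*The same holds for weakly continuous $\phi_k$, if $C$ is defined by bounded continuous functions.*

**Proof:** Fix $\nu\in C$ with $J(\nu)<\infty$, and $\epsilon>0$. Put $\lambda_0=\eta_0$ and $\lambda_k=\phi_k(\nu_{k-1})$. Going backward from $k=n$, we construct sets $B_k\subset E^N$ and neighbourhoods $W_k$ of $\lambda_k$ such that:

- for $x\in B_k$, we have $m(x)\in C_k$ and, if $k<n$, $\phi_{k+1}(m(x))\in W_{k+1}$;
- for large $N$ and all $\lambda'\in W_k$, we have $\lambda'^{\otimes N}(B_k)\ge e^{-N(H(\nu_k|\lambda_k)+\epsilon)}$.

For $k=n$, apply Lemma 2.2 to the functions defining $C_n$. Suppose next that $W_{k+1}$ has been chosen. We may assume that it is defined by finitely many bounded functions $g$.

If $\nu_k(G_k)>0$, add $G_k$ and the functions $G_kK_{k+1}g$ to those defining $C_k$, and take $A=E$. These functions are $\nu_k$-integrable because $J(\nu)<\infty$. If $\nu_k(G_k)=0$, add the functions $R_{k+1}g$ and take $A=\{G_k=0\}$. In both cases the event of Lemma 2.2, with a small enough tolerance, has the first property, and the lemma supplies $W_k$.

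In the continuous case, use instead the last assertion of the lemma and the weak neighbourhood $C_k\cap\phi_{k+1}^{-1}(W_{k+1})$ of $\nu_k$.

The Markov property now gives $P(\eta^N\in C)\ge e^{-N(J(\nu)+(n+1)\epsilon)}$ for large $N$. ∎

### 2.3 Upper Bounds for the Particle Density Profiles

We use an inequality from Csiszár's treatment of convex sets [5]. Suppose that $\lambda^{\otimes N}(B)>0$, and let $\beta$ be the mean of $m(x)$ under $\lambda^{\otimes N}(\cdot|B)$. Superadditivity and convexity of the entropy give
$$NH(\beta|\lambda)\le H\big(\lambda^{\otimes N}(\cdot|B)\,\big|\,\lambda^{\otimes N}\big)=-\log\lambda^{\otimes N}(B).\tag{5}$$

It is not enough to condition the whole system on $\{\eta^N\in C\}$ and average, because $\phi_k$ does not commute with averages. We first fix the cost of each generation up to one unit, uniformly over the preceding configuration. We are then free to reweight those configurations.

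**Proposition 2.4** *Under (FK), for every box $C$ and every $N$,*
$$P(\eta^N\in C)\le c_n\,(1+NJ(C))^n\,e^{-NJ(C)},$$
*where $c_n$ depends only on $n$. The probability is zero if $J(C)=\infty$.*

**Proof:** Write $P_0=\eta_0^{\otimes N}$ and $P_k(x,\cdot)=\phi_k(m(x))^{\otimes N}$.

*Step 1: splitting the cost.* For $a=(a_0,\dots,a_n)\in\{0,1,\dots\}^{n+1}$, define $B_n(a)=\{x:m(x)\in C_n\}$ and, going backward,
$$B_{k-1}(a)=\big\{x:\ m(x)\in C_{k-1},\ \ e^{-a_k-1}<P_k(x,B_k(a))\le e^{-a_k}\big\}.$$
The Borel set $B_k(a)$ depends only on $a_{k+1},\dots,a_n$. Call $a$ *admissible* if $e^{-a_0-1}<P_0(B_0(a))\le e^{-a_0}$.

There are countably many sets $B_k(a)$. So almost surely $\xi_k$ lies in none of those which have conditional probability zero given the past. On $\{\eta^N\in C\}$ we can therefore choose $a_n,a_{n-1},\dots,a_0$ in turn, so that $a$ is admissible and $\xi_k\in B_k(a)$ for every $k$. With $|a|=\sum a_k$, the Markov property gives
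$$P(\eta^N\in C)\le\sum_{a\text{ admissible}}e^{-|a|}.\tag{6}$$

*Step 2: truncation.* Fix an admissible $a$. Let $V$ be the sum of all the $G_k$ and of the absolute values of all the functions defining $C$. Put $B_n^M=\{x\in B_n(a):m(x)(V)\le M\}$ and
$$B_{k-1}^M=\big\{x\in B_{k-1}(a):\ m(x)(V)\le M,\ \ P_k(x,B_k^M)>e^{-a_k-1}\big\}.$$
The function $V$ is finite and the lower bounds in Step 1 are strict. Backward induction therefore shows that $B_k^M$ increases to $B_k(a)$ as $M\to\infty$. Fix $M$ with $P_0(B_0^M)>e^{-a_0-1}$.

*Step 3: construction of a flow.* We define probability measures $Q_k$ carried by $B_k^M$, starting from $Q_0=P_0(\cdot|B_0^M)$. Given $Q_k$, let $\nu_k=\int m(x)\,Q_k(dx)$, so that $\nu_k(V)\le M$. For $k<n$ set
$$Q_k'(dx)=\frac{m(x)(G_k)}{\nu_k(G_k)}\,Q_k(dx)\quad\text{if }\nu_k(G_k)>0,\qquad Q_k'=Q_k\quad\text{otherwise},$$
$$Q_{k+1}=\int Q_k'(dx)\,P_{k+1}\big(x,\,\cdot\,\big|B^M_{k+1}\big).$$
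The mean of a bounded random variable with values in an interval lies in that interval. Hence $\nu=(\nu_0,\dots,\nu_n)$ belongs to $C$. Moreover,
$$\phi_{k+1}(\nu_k)=\int\phi_{k+1}(m(x))\,Q_k'(dx).\tag{7}$$
Indeed, if $\nu_k(G_k)>0$, both sides equal $(G_k\nu_k)K_{k+1}/\nu_k(G_k)$. Otherwise $m(x)(G_k)=0$ for $Q_k$-almost every $x$, and both sides equal $\nu_kR_{k+1}$.

Let $\beta_x$ be the mean empirical measure under $P_{k+1}(x,\cdot\,|B_{k+1}^M)$. Then $\nu_{k+1}=\int\beta_x\,Q_k'(dx)$. By (7), joint convexity and (5),
$$H(\nu_{k+1}|\phi_{k+1}(\nu_k))\le\int H\big(\beta_x|\phi_{k+1}(m(x))\big)\,Q_k'(dx)\le\frac{a_{k+1}+1}N.$$
Likewise $NH(\nu_0|\eta_0)\le a_0+1$. Thus every admissible $a$ satisfies
$$|a|\ge NJ(C)-n-1.$$

*Step 4: summation.* If $J(C)=\infty$, no $a$ is admissible. Otherwise, note that at most $(s+1)^n$ vectors have $|a|=s$. Summing in (6) gives the bound with $c_n=e^{n+1}\sum_{j\ge0}(j+1)^ne^{-j}$. ∎

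### 2.4 Proofs of Theorem 1.1 and Proposition 1.3

Propositions 2.3 and 2.4 show that, under (FK),
$$\lim_N\frac1N\log P(\eta^N\in C)=-J(C)\qquad\text{for every open box }C.\tag{8}$$

Let $\mathcal X$ be $\mathcal M$ or $\mathbf M_1(E)$, with the weak or the $\tau$-topology. Call a set *basic* if it is defined by finitely many strict inequalities on integrals of the bounded test functions of that topology.

**Lemma 2.5** *Let $X_N$ be random elements of $\mathcal X$ and let $\Gamma:\mathcal X\to[0,\infty]$. Suppose that $\frac1N\log P(X_N\in U)\to-\inf_U\Gamma$ for every basic $U$. Then $X_N$ has local rate $\overline\Gamma$. It satisfies an LDP with a good rate function if and only if the level sets of $\Gamma$ are relatively compact.*

**Proof:** The first claim follows from the definition of $\overline\Gamma$. If an LDP with a good rate function holds, that function is $\overline\Gamma\le\Gamma$, which proves necessity.

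Conversely, $\{\overline\Gamma\le h\}$ is a closed subset of the closure of $\{\Gamma\le h+1\}$, so $\overline\Gamma$ is good. Let $F$ be closed and $0\le h<\inf_F\overline\Gamma$. Cover the compact set $\mathcal K=\{\overline\Gamma\le h\}$ by finitely many basic sets disjoint from $F$. The integrals defining them form a bounded continuous map $p:\mathcal X\to\mathbb R^d$, and the compact sets $p(\mathcal K)$ and $\overline{p(F)}$ are disjoint.

Cover $\overline{p(F)}$ by finitely many open rectangles which miss $p(\mathcal K)$. Their preimages are basic sets which cover $F$, and $\Gamma>h$ on each of them. This gives the upper bound for $F$. ∎

**Proof of Theorem 1.1:** Part 3 follows from (8) and Lemma 2.5. Part 1 then follows from Proposition 2.1.

For part 2, suppose that the level sets of $I$ are tight. Since $J(\nu)=I(\nu_0\otimes\dots\otimes\nu_n)$, those of $J$ are relatively compact. By part 3, $\eta^N$ satisfies an LDP with a good rate function, so it is exponentially tight. The preimage under $T$ of a compact set is compact. Hence $L^N$ is exponentially tight, and it satisfies the LDP with good rate function $\overline I$.

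Conversely, a good rate function for $L^N$ must equal $\overline I\le I$. The level sets of $I$ are then relatively compact, hence tight. ∎

**Proof of Proposition 1.3:** Let $\phi_0$ denote the constant map $\eta_0$. For $f_0,\dots,f_n\in\mathcal C_b(E)$, the function
$$F(\nu)=\sum_{k=0}^n\big[\nu_k(f_k)-\log\phi_k(\nu_{k-1})(e^{f_k})\big]$$
is continuous, and successive conditioning gives $\mathbb Ee^{NF(\eta^N)}=1$. Therefore $P(\eta^N\in V)\le e^{-N\inf_VF}$ for open $V$, as in [8]. The supremum of $F(\nu)$ over the $f_k$ is $J(\nu)$. Together with Proposition 2.3, this shows that $\eta^N$ has local rate $J=\overline J$. By Proposition 2.1, $L^N$ has local rate $I$.

It remains to prove exponential tightness. Fix $h>0$, and suppose that a compact set $\mathcal K_{k-1}\subset\mathbf M_1(E)$ has been chosen. The family $\phi_k(\mathcal K_{k-1})$, read as $\{\eta_0\}$ if $k=0$, is tight. So there is a function $V_k:E\to[0,\infty]$ with compact level sets such that $\lambda(e^{V_k})\le2$ on this family. The set $\mathcal K_k=\{\nu:\nu(V_k)\le h+\log2\}$ is compact. On $\{\eta^N_{k-1}\in\mathcal K_{k-1}\}$, the conditional probability that $\eta_k^N\notin\mathcal K_k$ is at most $e^{-Nh}$. Hence $\eta^N$, and with it $L^N$, is exponentially tight. ∎

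## 3 Applications to Non Linear Filtering

In this section we assume (FK) and (N), with $\eta_k(G_k)=1$.

### 3.1 Entropy and the Branching Process

For Borel $u:E\to[0,\infty]$, with the convention $0\cdot\infty=0$, put
$$F_ku=G_{k-1}\,K_k(e^u-1),\qquad\Lambda_k(u)=\eta_0\big(e^{F_1\circ\dots\circ F_k(u)}-1\big).$$
By the exponential formula for Poisson processes,
$$1+\Lambda_k(u)=\mathbb E\exp\Big(\sum u(x)\Big),$$
where the sum is over the types $x$ of the individuals of generation $k$. In particular,
$$\mathbb Ee^{tZ_k}=1+\Lambda_k(t),\qquad\mathbb Ee^{tZ_{k+1}}=1+\Lambda_k\big((e^t-1)G_k\big).\tag{9}$$
Each generation is almost surely finite, so dominated convergence gives
$$\Lambda_k(u)<\infty\ \text{ and }\ A_j\downarrow\emptyset\quad\Longrightarrow\quad\Lambda_k(u1_{A_j})\to0.\tag{10}$$
By Hölder's inequality, $Z$ has some (respectively all) exponential moments if and only if each of $Z_1,\dots,Z_n$ does.

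For finite measures $\alpha=\rho\beta$, let $D(\alpha|\beta)=\beta(\rho\log\rho-\rho+1)$. This function is jointly convex and equals $H$ on probability measures. Young's inequality gives
$$\alpha(u)\le D(\alpha|\beta)+\beta(e^u-1),\qquad u\ge0.\tag{11}$$

Let $\nu$ be a flow with $J(\nu)<\infty$ and $\nu_l(G_l)\ge c$ for $l<k$, where $0<c\le1$. For $1\le l\le k$, (11) yields $\nu_l(u)\le H(\nu_l|\phi_l(\nu_{l-1}))+c^{-1}\nu_{l-1}(F_lu)$. Iterating,
$$\nu_k(u)\le c^{-k}\big(J(\nu)+\Lambda_k(u)\big).\tag{12}$$

The next lemma is a converse to (12). An infinite moment allows a fixed share of the weight to escape to infinity at a controlled cost.

**Lemma 3.1** *Let $k<n$ and $t,t'>0$ satisfy $\Lambda_k(tG_k)=\infty$ and $\Lambda_k(t')<\infty$. Then there is a flow $\nu$ with $J(\nu)\le t$ and $0<\nu_k(G_k)<\infty$ such that*
$$\psi_k(\nu_k)(G_k>M)\ge\frac12-\frac{Mt}{t'}\qquad\text{for all }M>0.$$

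**Proof:** For finite measures $\gamma=(\gamma_0,\dots,\gamma_n)$ with $\gamma_l(G_l)<\infty$ for $l<n$, put
$$\hat\gamma_0=\eta_0,\qquad\hat\gamma_l=(G_{l-1}\gamma_{l-1})K_l,\qquad S(\gamma)=\sum_{l=0}^nD(\gamma_l|\hat\gamma_l).$$
The function $S$ is convex and vanishes at $\eta=(\eta_0,\dots,\eta_n)$. Iterating (11) gives
$$\gamma_k(u)\le S(\gamma)+\Lambda_k(u).\tag{13}$$

Fix $r>\max(1,\Lambda_k(t')/t)$. For $b>0$ and $s\in[0,t]$, define
$$u_k=s\,(G_k\wedge b),\qquad u_{l-1}=(F_lu_l)\wedge b\quad(1\le l\le k),\qquad u_l=0\quad(l>k).$$
Define $\gamma$ recursively by $\gamma_l=e^{u_l}\hat\gamma_l$. Then $\gamma_l$ lies between $\eta_l$ and a constant multiple of $\eta_l$, and
$$D(\gamma_l|\hat\gamma_l)=\gamma_l(u_l)-\hat\gamma_l(e^{u_l}-1).$$
For $1\le l\le k$ we have $\hat\gamma_l(e^{u_l}-1)=\gamma_{l-1}(F_lu_l)\ge\gamma_{l-1}(u_{l-1})$. Summing over $l$ gives
$$S(\gamma)+\eta_0(e^{u_0}-1)\le\gamma_k(u_k)\le t\,\gamma_k(G_k).\tag{14}$$

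At $s=t$, the term $\eta_0(e^{u_0}-1)$ increases to $\Lambda_k(tG_k)=\infty$ as $b\to\infty$. By (14), we can fix $b$ so that $\gamma_k(G_k)>r$ at $s=t$. The quantity $\gamma_k(G_k)$ equals $1$ at $s=0$ and is continuous in $s$ by dominated convergence. Choose $s$ with $\gamma_k(G_k)=r$. Then (14) gives $S(\gamma)\le tr$, and (13) with $u=t'$ gives $\gamma_k(1)\le2tr/t'$.

Now let $\gamma'=(1-\frac1r)\eta+\frac1r\gamma$. We have $\gamma'_l\ge\eta_l$ for all $l$, and
$$S(\gamma')\le t,\qquad\gamma_k'(G_k)\le2,\qquad\gamma_k'(G_k1_{\{G_k>M\}})\ge\frac{r-M\gamma_k(1)}r\ge1-\frac{2Mt}{t'}.$$
Take $\nu_l=\gamma_l'/\gamma_l'(1)$. The stated bound on $\psi_k(\nu_k)$ follows.

Finally, $\phi_l(\nu_{l-1})$ is the normalization of $\hat\gamma'_l$. For nonzero finite measures, $D(\alpha|\beta)\ge\alpha(1)H\big(\frac\alpha{\alpha(1)}\big|\frac\beta{\beta(1)}\big)$. Since $\gamma'_l(1)\ge1$, we conclude that $J(\nu)\le S(\gamma')\le t$. ∎

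### 3.2 Proof of Theorem 1.2

**Part 1, sufficiency of the moment condition.** We claim that, in total variation norm,
$$J(\nu^j)\to0\quad\Longrightarrow\quad\nu^j_k\to\eta_k\ \ (k\le n)\quad\text{and}\quad G_k\nu_k^j\to G_k\eta_k\ \ (k<n).\tag{15}$$
Suppose that this holds at all times $l<k$. Then $\nu^j_l(G_l)\ge1/2$ for large $j$, and $\phi_k(\nu^j_{k-1})\to\eta_k$ if $k\ge1$. Pinsker's inequality gives $\nu_k^j\to\eta_k$. If $k<n$, use (9) to choose $t>0$ with $\Lambda_k(tG_k)<\infty$. By (12),
$$\limsup_j\nu_k^j(G_k1_{\{G_k>M\}})\le\frac{2^k}t\,\Lambda_k(tG_k1_{\{G_k>M\}}).$$
The right side tends to $0$ as $M\to\infty$, by (10). This proves (15).

By (15), $J$ has a positive infimum on each of the boxes
$$\{\nu_k(G_k)=0\},\qquad\{\nu_k(G_k(f-\pi_k(f)-\epsilon))>0\},\qquad\{\nu_k(f)>\eta_k(f)+\epsilon\},$$
for bounded Borel $f$. Here $k<n$ in the first two and $k\le n$ in the third. Proposition 2.4, applied with $\pm f$, gives (1) and the corresponding statement for $\eta_k^N(f)$. Also, (15) and the identity $\overline I=\Theta+\overline J\circ T$ show that $\mu=\eta_0\otimes\dots\otimes\eta_n$ is the only zero of $\overline I$.

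Given an open $U\ni\mu$, choose a partition and $\delta$ as in property (b) of Section 2.1. If $L^N\notin U$, then either $\sum_k\|[\eta_k^N]-[\eta_k]\|>\delta/2$, or $\Theta([L^N])\ge\delta^2/8$ by Pinsker's inequality. The first event has exponentially small probability by what precedes, and the second by (3).

**Part 2, sufficiency of the moment condition.** Let $\mathcal S=\{J\le h\}$. Put $V_k=1+G_k$ for $k<n$, and $V_n=1$. We show by induction on $k$ that
$$\sup_{\nu\in\mathcal S}\nu_k(V_k1_{A_j})\to0\quad\text{whenever }A_j\downarrow\emptyset,\tag{16}$$
and that $\inf_{\mathcal S}\nu_k(G_k)>0$ if $k<n$.

Suppose that these infima are at least $c\in(0,1]$ at all times $l<k$. By (9) and the Cauchy–Schwarz inequality, $\Lambda_k(tV_k)<\infty$ for every $t$. By (10) and (12), the upper limit in (16) is at most $c^{-k}h/t$. As $t$ is arbitrary, (16) follows. Applying it to $A_j=\{G_k<1/j\}$ gives the positive infimum.

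Every net in $\mathcal S$ has a subnet along which $\nu_k(A)$ converges for all $k$ and all Borel $A$. The limits are countably additive by (16), so the subnet converges in the $\tau$-topology. By (16) with $A_j=\{G_k>j\}$, the convergence extends to the functions $G_kg$ with $g$ bounded. The denominators $\nu_k(G_k)$ stay away from zero, so $\psi_k(\nu_k)$ and $\phi_{k+1}(\nu_k)$ converge in the $\tau$-topology to their values at the limit. Lower semicontinuity of $H$ shows that the limit lies in $\mathcal S$.

Thus $\mathcal S$ is $\tau$-compact, and therefore weakly compact. Hence $\overline J=J$ in both topologies, and $\overline I=I$. The level sets of $I$ are tight by (2). Theorem 1.1 gives the LDPs for $L^N$ and $\eta^N$.

For $\pi_k^N$, note that the preimage of a basic set under $\nu\mapsto\psi_k(\nu_k)$ is an open box. By (8), Lemma 2.5 applies with $\Gamma(p)=\inf\{J(\nu):\psi_k(\nu_k)=p\}$. The set $\{\Gamma\le h\}$ lies in the image of $\{J\le h+1\}$. This image is $\tau$-compact, by the continuity just proved.

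**Necessity in both parts.** Consider the open box
$$C_M=\big\{\nu:\ \nu_k\big(G_k(1_{\{G_k>M\}}-\tfrac14)\big)>0\big\}.$$
If Lemma 3.1 applies with $t'>4Mt$, then $J(C_M)\le t$, and (8) gives
$$\liminf_N\frac1N\log P\big(\pi_k^N(G_k>M)>\tfrac14\big)\ge-t.\tag{17}$$

Suppose that $Z$ has no exponential moment. Let $k$ be the least index such that $Z_{k+1}$ has none. By (9), and since $Z_0=1$, Lemma 3.1 applies with some $t'>0$ and every $t>0$. Fix $M$ with $\pi_k(G_k>M)<1/8$ and let $t\to0$ in (17). Then (1) fails for $f=1_{\{G_k>M\}}$ and $\epsilon=1/8$.

Suppose instead that some exponential moment of $Z$ is infinite. Let $k$ be the least index such that this is true of $Z_{k+1}$. Now Lemma 3.1 applies with some $t$ and every $t'$, so (17) holds for every $M$ with the same $t$. Assume that $\pi_k^N$ satisfies an LDP in the $\tau$-topology with a good rate function $\Gamma$. Then the sets
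$$\{p:\ \Gamma(p)\le t,\ \ p(G_k>M)\ge1/4\}$$
are nonempty, compact and decreasing in $M$. They have a common point, which is impossible because $G_k$ is finite. ∎

### 3.3 Likelihoods with Compact Support

When the likelihood can vanish, a whole generation may descend from $o(N)$ survivors. In the following setting the envelope can be computed. It says that these survivors may be placed anywhere in the support of the exact filter at no additional cost.

Let $S_k$ be the support of $\pi_k$. Put $\Pi_k(\nu)=\{\psi_k(\nu)\}$ if $\nu(G_k)>0$, and $\Pi_k(\nu)=\mathbf M_1(S_k)$ if $\nu(G_k)=0$.

**Proposition 3.2** *Suppose that each $G_k$ is bounded and vanishes outside a compact set. Suppose that each $K_k$ maps bounded Borel functions to continuous functions, and that $R_k(x,\cdot)=\delta_\partial$ for a cemetery point $\partial\in E$. Then $L^N$ satisfies the LDP with good rate function $\Theta+\overline J\circ T$. For every flow with $\nu_k\neq\delta_\partial$ for $1\le k\le n$,*
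$$\overline J(\nu)=H(\nu_0|\eta_0)+\sum_{k=1}^n\ \min_{p\in\Pi_{k-1}(\nu_{k-1})}H(\nu_k|pK_k).\tag{18}$$

**Proof:** The map $p\mapsto pK_k$ is continuous from the weak to the $\tau$-topology. Since $S_{k-1}$ is compact, the minima in (18) exist. Moreover, the range of $\phi_k$ lies in a $\tau$-compact set. By Dini's theorem, $\lambda(A_j)\to0$ uniformly on this set when $A_j\downarrow\emptyset$. By (11) with $u=t1_{A_j}$ and $t$ arbitrary, $\nu_k(A_j)\to0$ uniformly on each level set of $J$.

These level sets are therefore relatively $\tau$-compact, and Theorem 1.1 gives the LDP. It also follows that a weakly convergent sequence in a level set converges in the $\tau$-topology.

*The inequality $\ge$.* Let $\nu^j\to\nu$ with $J(\nu^j)\to\overline J(\nu)<\infty$. For large $j$ we have $\nu_k^j\ne\delta_\partial$, which forces $\nu^j_{k-1}(G_{k-1})>0$. By induction $\nu_k^j\ll\eta_k$, so $\psi_k(\nu_k^j)\in\mathbf M_1(S_k)$ for $k<n$. Along a subsequence these measures converge weakly to some $p_k$. Since $\nu^j_k\to\nu_k$ in the $\tau$-topology, $p_k\in\Pi_k(\nu_k)$. Lower semicontinuity of $H$ concludes.

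*The inequality $\le$.* Assume that the right side of (18) is finite, with minimizers $p_0,\dots,p_{n-1}$. Put $\lambda_0=\lambda_0^j=\eta_0$ and $\lambda_k=p_{k-1}K_k$. By induction on $k$, we construct measures $\nu_k^j$ equivalent to $\eta_k$ such that, with $\lambda_k^j=\phi_k(\nu^j_{k-1})$,
$$\nu_k^j\to\nu_k,\qquad\limsup_jH(\nu_k^j|\lambda_k^j)\le H(\nu_k|\lambda_k),\qquad\psi_k(\nu_k^j)\to p_k\quad(k<n).$$

By the preceding step of the induction, $\lambda_k^j$ is equivalent to $\eta_k$ and tends to $\lambda_k$ in the $\tau$-topology. Let $\rho=d\nu_k/d\lambda_k$. If $k<n$ and $\nu_k(G_k)=0$, choose $\rho$ to vanish on $\{G_k>0\}$. Let $\alpha^j$ be the normalization of $(\rho\wedge M_j)\lambda_k^j$. If $M_j\to\infty$ slowly enough, then $\alpha^j\to\nu_k$ weakly, $H(\alpha^j|\lambda_k^j)\to H(\nu_k|\lambda_k)$, and, for $k<n$, $G_k\alpha^j\to G_k\nu_k$ weakly.

If $k=n$ or $\nu_k(G_k)>0$, let $\beta^j=\lambda_k^j$. Otherwise, choose probability measures $\beta^j$, each with a bounded positive density with respect to $\lambda_k^j$, such that $\psi_k(\beta^j)\to p_k$. This is possible because $G_k\lambda_k^j$ has support $S_k$, so the laws with a bounded positive density with respect to it are weakly dense in $\mathbf M_1(S_k)$.

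Set $\nu_k^j=(1-\delta_j)\alpha^j+\delta_j\beta^j$, where $\delta_j>0$ and $\delta_j(1+H(\beta^j|\lambda_k^j))\to0$. The entropy bound follows from convexity. When $\nu_k(G_k)=0$ we have $\psi_k(\nu_k^j)=\psi_k(\beta^j)$. The required convergences therefore hold in both cases. ∎

### 3.4 Examples

**Example 1 (bounded positive likelihoods).** If the $G_k$ are bounded and positive, then (N) holds and each $F_k$ preserves boundedness. Hence both parts of Theorem 1.2 apply, whatever the signal. This covers observations $Y_k=h_k(X_k)+V_k$ with any Borel $h_k$ and any bounded positive noise density. It includes linear Gaussian models, deterministic signals, and Example 4 of [8], which falls outside the path space result for filters given there.

The ancestral lines of the particles also form a system of type (FK), on the Polish space $\bigsqcup_kE^{k+1}$. So their empirical measures satisfy the LDP in the $\tau$-topology under the same condition.

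**Example 2 (uniform observation noise).** Let $E$ be $\mathbb R$ together with an isolated cemetery point, and $n=1$. Take $\eta_0=\mathcal N(0,1)$, $K_1(x,\cdot)=\mathcal N(x,1)$ for real $x$, and $G_0$ proportional to $1_{[-1,1]}$. Let $\nu_0=\eta_0(\,\cdot\mid|x|>1)$ and $\nu_1=\mathcal N(1,1)$. Then $J(\nu)=\infty$, whereas (18) gives
$$\overline J(\nu)=-\log\eta_0(|x|>1)<\infty.$$
So the LDP holds with a good rate function which differs from $I$.

**Example 3 (weights of linear growth).** Let $E=\mathbb R$, $n=2$, $\eta_0=\mathcal N(0,1)$ and $K_1(x,\cdot)=\mathcal N(x,1)$. Let $G_k(x)=c_k(1+|x|)$, where the $c_k$ are normalizing constants. Each $G_k$ has all exponential moments under $\eta_k$, and $Z_1$ has all exponential moments. However, Jensen's inequality gives
$$F_1(tG_1)(x)\ge c_0\big(e^{tc_1|x|}-1\big),$$
so $\Lambda_1(tG_1)=\infty$ for every $t>0$. Hence (1) fails at $k=1$. Exponential moments of the weights under the exact laws $\eta_k$ therefore cannot replace the condition of Theorem 1.2.

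Apply Lemma 3.1 with $k=1$, $t=1/j$ and $t'=j$, and replace the last coordinate of the resulting flow by $\phi_2(\nu_1^j)$. We obtain flows $\nu^j$ with
$$J(\nu^j)\to0,\qquad\liminf_j\psi_1(\nu^j_1)(|x|>M)\ge\tfrac12\quad\text{for every }M.$$
By (15) at horizon $1$, $(\nu_0^j,\nu_1^j)\to(\eta_0,\eta_1)$. The outcome now depends on $K_2$.

- If $K_2=K_1$, the sequence $\nu_2^j$ is not tight. The weak LDP holds, but by Theorem 1.1 there is no LDP with a good rate function.
- If $K_2(x,\cdot)=\mathcal N(\tanh x,1)$, the level sets of $J$ are tight. For the first two coordinates this follows from Theorem 1.2 at horizon $1$. For the last it follows from (11), since the range of $\phi_2$ is tight. So the full LDP holds with good rate function $\overline I$.

In the second case, along a subsequence, the image of $\psi_1(\nu_1^j)$ under $\tanh$ converges to a law $q$ on $[-1,1]$ with $q(\{-1,1\})\ge1/2$. The image of $\pi_1$ does not charge $\pm1$, and Gaussian convolution is injective, so $q*\mathcal N(0,1)\ne\eta_2$. Hence
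$$\eta_0\otimes\eta_1\otimes\big(q*\mathcal N(0,1)\big)$$
is a second zero of $\overline I$. Uniqueness of the minimizer can thus fail for a filter with Gaussian kernels, even when the rate function is good.
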